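# Finite-resolution effects and the validity of the $p$-leader multifractal formalism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multifractal analysis aims at the Hausdorff dimensions of the singularity sets of a signal, but the formalism used in practice only bounds them from above. We show that a lower bound is contained in an effect usually treated as a bias: the dependence of $p$-leaders on the resolution of the data. This dependence defines a new scaling function. For any signal whose wavelet scaling exponent of order $p$ is positive and finite, the two slopes of this function at $p$, when finite, bracket the dimension of a singularity set. The bracket is optimal in dimension one. When the slopes agree, the multifractal formalism holds at the corresponding point of the increasing part of the spectrum. For random fields, ensemble averages give the same conclusions with positive probability, with no independence or self-similarity assumption. It follows that the finite-resolution law conjectured by Leonarduzzi, Wendt, Abry, Jaffard and Melot implies the formalism, under a differentiability and a non-degeneracy condition. The law is needed only as an upper estimate, up to subexponential factors, for two fractional derivatives of the signal. Conversely, for deterministic signals and at points of differentiability, a strong form of the formalism is equivalent to a normalized one-sided form of the law, up to a subexponential reweighting of the wavelet coefficients. Finally, the criterion gives the almost sure value of the $p$-spectrum of log-normal multifractal random walks, in 1D and 2D, at each interior point of its increasing part.

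## I. Introduction

*Multifractal analysis.* The multifractal spectrum $D(h)$ of a signal is the Hausdorff dimension of the set of points where its regularity exponent equals $h$. Such dimensions cannot be read directly from data. Parisi and Frisch [1] proposed to derive them from the scaling exponents of structure functions, by a Legendre transform $\mathcal L(h)$. Current versions of this *multifractal formalism* use wavelet leaders [2] or $p$-leaders [3], [4]. The latter also handle negative regularity.

*Validity of the formalism.* The relation that holds for all signals is the inequality $D\le\mathcal L$, and it can be strict [5], [6]. Spectra have therefore been determined class by class: self-similar functions [5], cascades [7], random wavelet series [8], [9], and generic elements of function spaces [10]. For measures there are general sufficient conditions for equality, such as the existence of a Gibbs measure [11] or the positivity of a multifractal Hausdorff measure [12]. These are not conditions on structure functions. They leave open whether scaling measurements, made on a signal of unknown origin, can show that the singularities predicted by $\mathcal L$ exist.

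*Finite-resolution effects.* A $p$-leader sums wavelet coefficients over all finer scales, so on sampled data it must be truncated. Leonarduzzi *et al.* [13] conjectured a universal law for the resulting bias. They derived it for deterministic cascades and tested it on many processes, in order to remove the bias. The observation made here is that this bias records *where* fine-scale energy lies relative to coarse-scale leaders. This is the information that a lower bound on $D$ requires.

*Related work.* The final step of our argument is the classical use of an auxiliary measure [11]. Its dimension is bounded through a slope of its moment exponents, as in Ngai [14] and Heurteaux [15]. The weights defining it are those of Chhabra and Jensen [16], computed at a much finer scale than the analysis scale. The two-scale relations involved are wavelet counterparts of Kolmogorov's refined similarity hypothesis [17] and of fusion rules [18]. What is new, to our knowledge, is that truncated $p$-leaders both produce this measure and locate it, for an arbitrary signal.

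*Goals, contributions and outline.* Section II recalls $p$-leaders and the conjecture of [13]. Section III contains the three main results.

- Theorem 1 bounds the dimension of a singularity set from both sides, using two slopes of a *resolution scaling function*, provided they are finite. The bounds coincide when the slopes do.
- Theorem 2 shows that a weak form of the conjecture implies the formalism at orders where the wavelet scaling function is differentiable and the structure function is non-degenerate.
- Theorem 3 is a converse for deterministic signals, up to subexponential reweighting.

Section IV shows that Theorem 1 is optimal in dimension one. It then treats log-normal multifractal random walks, for which [4] reports a numerical verification of the formalism. All results concern the increasing part of the spectrum. For general random fields they hold with positive probability. Proofs are given in the Appendix.

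## II. Multifractal analysis and $p$-leaders

### A. Wavelet $p$-leaders

Signals are defined on the torus $\mathbb T^d=[0,1)^d$. Let $\Lambda_j$ be the set of the $2^{dj}$ dyadic cubes of side $2^{-j}$, and $\lambda_j(x)$ the one containing $x$. Two cubes of the same scale are *adjacent*, written $\lambda\sim\lambda^*$, if their closures meet. For $j\ge2$, $3\lambda$ is the union of the $3^d$ cubes adjacent to $\lambda$, itself included.

A signal $X$ is described by its $L^1$-normalized wavelet coefficients $e^{(i)}_\lambda$, $1\le i<2^d$. It may be random. For a deterministic signal, or a single realization, the expectations and the words "with positive probability" are to be dropped. For $q>0$, let

$$S_e(q,j)=2^{-dj}\,\mathbb E\sum_{\lambda\in\Lambda_j}\sum_i|e^{(i)}_\lambda|^q,\qquad \eta(q)=\liminf_{j\to\infty}\frac{\log_2S_e(q,j)}{-j}.\tag{1}$$

The (pseudo-)fractional derivative $X_s$ of order $s\in\mathbb R$ has coefficients $2^{sj}e^{(i)}_\lambda$. Its scaling function is $\eta(q)-sq$.

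Fix $p>0$. The *energy* of $\lambda\in\Lambda_j$ is $a_\lambda=2^{-dj}\sum_i|e^{(i)}_\lambda|^p$. The $p$-leaders at resolution $\bar j\ge j$ and their structure functions are

$$\breve\ell_{\lambda,\bar j}=\Big(2^{dj}\sum_{j'=j}^{\bar j}\ \sum_{\lambda'\in\Lambda_{j'},\,\lambda'\subset3\lambda}a_{\lambda'}\Big)^{1/p},\tag{2}$$

$$\breve S(q,j,\bar j)=2^{-dj}\,\mathbb E\sum_{\lambda\in\Lambda_j}\breve\ell_{\lambda,\bar j}^{\,q}.\tag{3}$$

Taking $\bar j=\infty$ gives the $p$-leaders $\ell_\lambda$. Their scaling function $\zeta_p(q)$ is defined from $\breve S(q,j,\infty)$ as in (1). When a second index $u\in(0,\infty]$ is needed in place of $p$, we write $\ell^{(u)}_\lambda$ and $\zeta_u$. For $u=\infty$, the leader is the supremum of the $|e^{(i)}_{\lambda'}|$ over $\lambda'\subset3\lambda$, $j'\ge j$.

### B. Multifractal formalism

Following [4], the $p$-exponent and the $p$-spectrum are

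$$h_p(x)=\liminf_{j\to\infty}\frac{\log_2\ell_{\lambda_j(x)}}{-j},\qquad D^{(p)}(h)=\dim_H\{x:h_p(x)=h\}.\tag{4}$$

For $p\ge1$, $\eta(p)>0$ and smooth enough wavelets, $h_p$ is the Calderón–Zygmund exponent [3]. For uniformly Hölder functions, $h_\infty$ is the Hölder exponent [2].

The Legendre spectrum is $\mathcal L^{(p)}(h)=\inf_{q\in\mathbb R}(d+qh-\zeta_p(q))$. It is always understood to be computed from the realization, without expectation. It dominates $D^{(p)}$ [2], [4].

If $\eta(p)>0$, then $\zeta_p(p)=\eta(p)$, because $\breve S(p,j,\infty)=3^d\sum_{j'\ge j}S_e(p,j')$. By Markov's inequality and the Borel–Cantelli lemma, the exponent of a realization is almost surely at least the ensemble exponent. Hence

$$D^{(p)}(h)\le\mathcal L^{(p)}(h)\le F(h):=d+ph-\eta(p).\tag{5}$$

We also use a stronger notion than equality in (5). A *branch* is a nested sequence $\omega=(\omega_j)$ of cubes $\omega_j\in\Lambda_j$. It converges to a point $x(\omega)$, and $\lambda_j(x(\omega))\sim\omega_j$. For a measure $\nu$ on the set $\Sigma$ of branches, $\nu(\lambda)$ is the mass of the branches through $\lambda$, and $\nu(3\lambda)=\sum_{\lambda^*\sim\lambda}\nu(\lambda^*)$.

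The **strong formalism** holds at $h$ if there is a nonzero finite measure $\nu$ on $\Sigma$ such that, for $\nu$-almost every $\omega$,

$$\liminf_{j\to\infty}\frac{\log_2\nu(\omega_j)}{-j}\ge F(h),\qquad \lim_{j\to\infty}\ \max_{\lambda\sim\omega_j}\Big|\frac{\log_2\ell_\lambda}{-j}-h\Big|=0.\tag{6}$$

Conditions on neighboring cubes of this kind appear in [19]. By the mass distribution principle (Lemma 1 in the Appendix), (6) implies equality throughout (5).

### C. The conjectured finite-resolution law

Let $\gamma(m)=\sum_{l=0}^m2^{-l\eta(p)}$. The conjecture of [13] is that dividing (3) by $\gamma(\bar j-j)^{q/p}$ removes the dependence on $\bar j$ and restores a power law in $j$. For $q>0$, the case $\bar j=j$ identifies the exponent, so the conjecture reads

$$\breve S(q,j,\bar j)=K_{p,q}\,2^{-j\eta(q)}\,\gamma(\bar j-j)^{q/p}.\tag{7}$$

As an identity, (7) is very restrictive; a deviation for random cascades is already noted in [13]. We only use the order of magnitude that it predicts for the effect of one more octave.

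We say that $X$ obeys the **weak law** at $(p,q)$ if (3) is finite and, for each $\varepsilon>0$, there is $C$ such that, for all $j\ge2$ and $m=\bar j-j\ge1$,

$$\breve S(q,j,\bar j)-\breve S(q,j,\bar j-1)\le C\,2^{\varepsilon j}\,2^{-j\eta(q)}\big[\gamma(m)^{q/p}-\gamma(m-1)^{q/p}\big].\tag{8}$$

Clearly (7) implies (8). Both make sense whatever the sign of $\eta(p)$.

## III. Finite-resolution effects and Hausdorff dimension

### A. Resolution scaling function

Assume $0<\eta(p)<\infty$. Fix any sequence of resolutions $\bar j_1<\bar j_2<\cdots$, for instance $\bar j_n=n$. For $j\le\bar j_{n-1}$, the effect of the $n$-th refinement is measured by

$$\Delta_n(q,j)=\begin{cases}\breve S(q,j,\bar j_n)-\breve S(q,j,\bar j_{n-1}),&0<q\le p,\\[4pt] 2^{-dj}\,\mathbb E\displaystyle\sum_{\lambda\in\Lambda_j}\big(\breve\ell^{\,p}_{\lambda,\bar j_n}-\breve\ell^{\,p}_{\lambda,\bar j_{n-1}}\big)^{q/p},&q\ge p.\end{cases}\tag{9}$$

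The two expressions agree at $q=p$, and each involves finitely many coefficients. We normalize by the value at $q=p$, skipping the $n$ for which it vanishes:

$$R(q,j)=\limsup_{n\to\infty}\Delta_n(q,j)\Big(\frac{2^{-j\eta(p)}}{\Delta_n(p,j)}\Big)^{\max(1,\,q/p)},\qquad \xi_p(q)=\liminf_{j\to\infty}\frac{\log_2R(q,j)}{-j}.\tag{10}$$

We call $\xi_p$ the *resolution scaling function*. It satisfies $\xi_p(p)=\eta(p)$. Its left and right slopes at $p$ are

$$h_-=\inf_{0<q<p}\frac{\xi_p(q)-\eta(p)}{q-p},\qquad h_+=\sup_{q>p}\frac{\xi_p(q)-\eta(p)}{q-p}.\tag{11}$$

### B. A two-sided bound

**Theorem 1.** *Let $X$ be any signal, deterministic or random, with $0<\eta(p)<\infty$. Assume $h_-<+\infty$ and $h_+>-\infty$. Then $h_+\le h_-$ and, with positive probability,*

$$d+ph_+-\eta(p)\ \le\ \dim_H\{x:h_p(x)\le h_-\}\ \le\ d+ph_--\eta(p).\tag{12}$$

*If $h_-=h_+=h$, then on the same event the strong formalism holds at $h$, and*

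$$D^{(p)}(h)=\mathcal L^{(p)}(h)=d+ph-\eta(p).$$

The proof is in Appendix B. It extracts a measure from the energy that truncation discards.

**Consequence 1.** *If $0<\eta(p)<\infty$ and $\xi_p$ is differentiable at $p$, then with positive probability the multifractal formalism holds at $h=\xi_p'(p)$.*

Indeed, (11) then gives $h_-\le\xi_p'(p)\le h_+$, and Theorem 1 gives the reverse inequality.

*Remark 1.* The two sides of $\xi_p$ have different roles. Orders $q>p$ measure how widely the finest-scale energy is spread, and yield the dimension. Orders $q<p$ measure how small the leaders can be at the places where that energy lies, and yield the exponent.

*Remark 2.* Like any scaling function, $\xi_p$ can only be extrapolated from a finite sample. The order of the limits in (10) means that the analysis scale must be well separated from the resolution.

### C. From the conjecture to the formalism

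**Theorem 2.** *Let $X$ be any signal, deterministic or random, and let $p>0$. Assume that:*

1. *$\eta$ is finite near $p$ and differentiable at $p$;*
2. *$\liminf_j2^{j\eta(p)}S_e(p,j)>0$;*
3. *for some $s<\eta(p)/p$, $X_s$ obeys the weak law at $(p,q)$ for all $q<p$ close to $p$;*
4. *for some $s'>\eta(p)/p$, $X_{s'}$ obeys the weak law at $(p,q)$ for all $q>p$ close to $p$.*

*Let $h=\eta'(p)$. Then, for each $u\in(0,\infty]$ such that $\zeta_u(p)=\eta(p)$, with positive probability*

$$D^{(u)}(h)=\mathcal L^{(u)}(h)=d+ph-\eta(p).$$

The proof is in Appendix C. The condition on $u$ is automatic for $u=p$ when $\eta(p)>0$. For finite $u$ with $\eta(u)>0$, it is the limit $\bar j\to\infty$ of (7) written for $u$-leaders. Letting $p$ vary with $u$ fixed then traces the increasing part of a single spectrum $D^{(u)}$.

*Remark 3.* Assumption 4 concerns $p$ beyond the critical Lebesgue index of $X_{s'}$, where the structure function of order $p$ diverges with the resolution. Estimates in this regime are regarded in [13] as having no theoretical meaning, although the simulations there show that the correction still works. Here they supply the lower bound on the dimension.

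*Remark 4.* For $q>p$, the relation $\xi_p(q)=\eta(q)$ says that local averages of the finest-scale energy have moments of order $q/p$ with exponent $\eta(q)-(q/p)\eta(p)$. This is the form of the refined similarity relation [17]. For $q<p$, it is a fusion rule [18] between a coarse leader and the fine-scale energy. By Theorem 1, these two statistical relations imply the geometric picture of [1] wherever $\eta$ is positive and differentiable.

### D. From the formalism to the conjecture

A *reweighting* of $X$ is a signal with coefficients $g_\lambda e^{(i)}_\lambda$, where $1\le g_\lambda\le2^{o(j)}$ uniformly in $\lambda\in\Lambda_j$. When $\eta(p)>0$, it changes neither $\eta$ nor any exponent $h_p(x)$. Up to this operation, the criterion is also necessary.

**Theorem 3.** *Let $X$ be deterministic, with $0<\eta(p)<\infty$ and $\eta$ differentiable at $p$. Let $h=\eta'(p)$ and $\bar j_n=2^n$. The following are equivalent:*

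- *(a) $X$ satisfies the strong formalism at $h$;*
- *(b) some reweighting of $X$ satisfies $\xi_p(q)\ge\eta(q)$ for all $q>0$;*
- *(c) some reweighting of $X$ satisfies $h_-=h_+=h$.*

Condition (b) says that the normalized finite-resolution effects are no larger, on the exponential scale, than for the cascades from which (7) was derived. The reweighting is constructed in Appendix D.

## IV. Theoretical results for model signals

### A. Wavelet series on Cantor sets

The first examples show that (12) cannot be improved and that neither side of $\xi_p$ suffices alone.

**Proposition 1.** *Let $d=1$, $p>0$, $h>0$ and $\bar j_n=n$.*

- *(i) Let $0\le D'\le D''\le D\le1$. There is a function with $\eta(q)=1+qh-D$, $\xi_p=\eta$ on $(0,p]$, $F(h_+)=D'$ and $F(h_-)=D$, whose $p$-exponent is $h$ on a set of dimension $D''$ and $+\infty$ elsewhere.*
- *(ii) There is a function with $\eta(q)=2/3+qh$ and $\xi_p=\eta$ on $[p,\infty)$, whose $p$-exponent is $+\infty$ everywhere.*

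The constructions are in Appendix E.

### B. Scale-invariant arrays and random wavelet cascades

*1) Construction.* Call $X$ *scale invariant* if, for each $\lambda\in\Lambda_j$, the coefficients of the subcubes of $\lambda$ satisfy, under the natural identification,

$$(e^{(i)}_{\lambda'})_{\lambda'\subset\lambda}\ \overset{\mathcal L}{=}\ W_j\,(e^{(i)}_{\lambda'})_{\lambda'\subset[0,1)^d}.\tag{13}$$

Here $W_j>0$ is independent of the array on the right, and $\mathbb EW_j^q=2^{-j\eta(q)}$ for $q$ near $p$. Let $Z_m=2^{m\eta(p)}\sum_{\lambda\in\Lambda_m}a_\lambda$.

*2) $p$-leader analysis.*

**Proposition 2.** *Let $X$ be scale invariant. If $\sup_m\mathbb EZ_m^{r_0}<\infty$ for some $r_0>1$, and $\mathbb EZ_0^{-\delta}<\infty$ for some $\delta>0$, then Assumptions 2–4 of Theorem 2 hold.*

The proof is in Appendix F. For a 1D random wavelet cascade, $Z_m$ is Mandelbrot's martingale. It is bounded in some $L^{r_0}$ when $\eta$ is finite near $p$ and $1+p\eta'(p)-\eta(p)>0$ [20]. Theorem 2 then gives the value of the spectrum known from [7].

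### C. Multifractal random walks (MRW)

*1) Construction.* Let $d\in\{1,2\}$, $0<\kappa<d/2$ and $H\in\mathbb R$. Let $M$ be the Gaussian multiplicative chaos on $\mathbb R^d$ with covariance kernel $4\kappa\log_+(T/|x|)$ [21], [22]. Given $M$, let $N$ be a Gaussian white noise with control measure $M$. For nonzero, continuous, compactly supported functions $\phi^{(i)}$, set

$$e^{(i)}_{j,k}=2^{-jH}\,2^{dj/2}\int\phi^{(i)}(2^jx-k)\,N(dx),\qquad j\ge0,\ k\in\mathbb Z^d.\tag{14}$$

After a dyadic change of unit, the functions attached to subcubes of $[0,1)^d$ are supported in the ball $B(0,T/2)$.

If the $\phi^{(i)}$ are the wavelets, $X$ is the pseudo-fractional integral of $N$ of order $H+d/2$. If $d=1$, $H=1/2$ and $-\phi$ is the primitive of the wavelet, $X$ is the MRW of [23]. Put

$$c_1=H+\kappa,\qquad q_*=\sqrt{2d/\kappa},\qquad h_{\min}=c_1-\kappa q_*.$$

For $0<q\le q_*$, the scaling function is $\eta(q)=c_1q-\kappa q^2/2$.

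*2) $p$-leader analysis.*

**Theorem 4.** *Let $X$ be given by (14). Assume either $0<u<q_*$ and $\eta(u)>0$, or $q_*\le u\le\infty$ and $h_{\min}+d/u>0$. Then for each $h\in(h_{\min},c_1)$, almost surely,*

$$\dim_H\{x\in\mathbb R^d:h_u(x)=h\}=d-\frac{(h-c_1)^2}{2\kappa}.$$

The exponent $h$ may be negative. The proof, in Appendix G, reduces to moment estimates.

## V. Conclusions

The dependence of $p$-leaders on resolution bounds Hausdorff dimensions from below, with no model assumed for the signal. The gap between this bound and the Legendre-type bound in (12) is $p$ times the jump in slope of the resolution scaling function. This gives the conjecture of [13] a second use. Besides correcting a bias, its weak form is, under the assumptions of Theorem 2, a sufficient condition for the multifractal formalism.

Three matters are not settled here. The decreasing part of the spectrum is not covered. The equality criterion does not capture exponents attained only along sparse sequences of scales, which is the mechanism in random wavelet series and Lévy processes. Finally, the statistical performance of estimators of $\xi_p$ remains to be studied.

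## Appendix

### A. Preliminaries

Unless stated otherwise, $r=q/p$ and $0<\eta(p)<\infty$. *Band* $n$ consists of the cubes with scale in $(\bar j_{n-1},\bar j_n]$. Let $A_n(B)$ be the total energy of the cubes of band $n$ contained in $B$. Put $\bar A_n=\mathbb EA_n(\mathbb T^d)$ and $\mu_n=A_n/\bar A_n$. For $\lambda\in\Lambda_j$ and $j\le\bar j_{n-1}$,

$$\breve\ell^{\,p}_{\lambda,\bar j_n}-\breve\ell^{\,p}_{\lambda,\bar j_{n-1}}=2^{dj}A_n(3\lambda),\qquad\Delta_n(p,j)=3^d\bar A_n.\tag{15}$$

By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\sum_{j'\ge j}\sum_{\lambda'\in\Lambda_{j'}}a_{\lambda'}\le2^{-j(\eta(p)-o(1))}.\tag{16}$$

Thus $\sum_{\lambda\in\Lambda_j}\ell_\lambda^p\le2^{j(d-\eta(p)+o(1))}$. Hence, for every real $h$,

$$\#\{\lambda\in\Lambda_j:\ell_\lambda\ge2^{-jh}\}\le2^{j(F(h)+o(1))}.\tag{17}$$

**Lemma 1.** *Let $\nu\ne0$ be a finite measure on $\Sigma$ such that $\liminf_j\log_2\nu(\omega_j)/(-j)\ge D$ almost everywhere.*

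- *(i) The image under $x(\cdot)$ of a set of full measure has dimension at least $D$.*
- *(ii) Let $\mathcal B_j\subset\Lambda_j$ satisfy $\#\mathcal B_j\le2^{jD'}$ for large $j$, with $D'<D$. Then for almost every $\omega$, the cube $\omega_j$ is adjacent to a cube of $\mathcal B_j$ for only finitely many $j$.*

*Proof.* Let $D''<D$. For (i), restrict $\nu$ to a set of positive measure on which $\nu(\omega_j)\le2^{-jD''}$ for all $j\ge j_0$. A set of diameter at most $2^{-j}$ meets boundedly many closed cubes of scale $j$. The image measure therefore gives it mass at most $C2^{-jD''}$, and the mass distribution principle applies.

For (ii), take $D''>D'$. The branches such that $\nu(\omega_j)\le2^{-jD''}$ and $\omega_j$ is adjacent to $\mathcal B_j$ have mass at most $3^d2^{j(D'-D'')}$. This is summable in $j$. ∎

**Lemma 2.** *Let $X$ be deterministic, and suppose $\mu_n(\lambda)\to\nu(\lambda)$ for every cube $\lambda$. Then*

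$$R(q,j)=\begin{cases}r\,3^{-d}\,2^{-j\eta(p)}\displaystyle\sum_{\lambda\in\Lambda_j,\ \ell_\lambda>0}\ell_\lambda^{\,q-p}\,\nu(3\lambda),&q<p,\\[6pt]3^{-dr}\,2^{j(d(r-1)-r\eta(p))}\displaystyle\sum_{\lambda\in\Lambda_j}\nu(3\lambda)^r,&q>p.\end{cases}\tag{18}$$

*Proof.* The second line follows from (15). For the first, apply the mean value theorem to $y\mapsto y^r$, and use (15) and $\breve\ell_{\lambda,\bar j_n}\to\ell_\lambda$. Cubes with $\ell_\lambda=0$ contribute nothing to (9). ∎

### B. Proof of Theorem 1

*A limit measure.* For $q>p$, (15) gives $\Delta_n(q,j)\ge2^{dj(r-1)}\bar A_n^{\,r}\,\mathbb E\sum_{\lambda\in\Lambda_j}\mu_n(\lambda)^r$. Therefore

$$\limsup_n\ \mathbb E\sum_{\lambda\in\Lambda_j}\mu_n(\lambda)^r\le3^{dr}\,2^{j(r\eta(p)-d(r-1))}R(q,j).\tag{19}$$

Since $h_+>-\infty$, the right-hand side is finite for some $q>p$ and some $j$. So $\mu_n(\mathbb T^d)$ is eventually bounded in $L^r$ for some $r>1$.

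By diagonal extraction, there is a subsequence along which each $\mu_n(\lambda)$ converges weakly in $L^r$ to a variable $\mu(\lambda)$. These limits are almost surely nonnegative and additive over the children of each cube. They define a random measure $\mu$ on $\Sigma$, with $\mathbb E\mu(\Sigma)=1$. In particular, $\mu\ne0$ with positive probability.

*Dimension of $\mu$.* Every $L^r$ norm is lower semicontinuous under this convergence. So the right-hand side of (19) bounds $\mathbb E\sum_\lambda\mu(\lambda)^r$ for all $q>p$.

Let $h'<h_+$, and choose $q>p$ with $\xi_p(q)>\eta(p)+(q-p)h'$. Since

$$\eta(p)+(q-p)h'-r\eta(p)+d(r-1)=(r-1)F(h'),$$

we get $\mathbb E\sum_{\lambda\in\Lambda_j}\mu(\lambda)^r\le2^{-j(r-1)F(h')}$ for large $j$. Hence, for $\varepsilon>0$,

$$\mathbb E\,\mu\big\{\omega:\mu(\omega_j)>2^{-j(F(h')-\varepsilon)}\big\}\le2^{-j(r-1)\varepsilon}.$$

This is summable. Letting $h'\uparrow h_+$ and $\varepsilon\downarrow0$ along sequences, we find that almost surely, for $\mu$-almost every $\omega$,

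$$\liminf_j\frac{\log_2\mu(\omega_j)}{-j}\ge F(h_+).\tag{20}$$

*Leaders along $\mu$.* Let $q<p$. For $0\le y\le z$ with $z>0$, concavity gives $z^r-y^r\ge rz^{r-1}(z-y)$. Using (15) and $\breve\ell_{\lambda,\bar j}\le\ell_\lambda$, we obtain for every $K>0$

$$\Delta_n(q,j)\ge r\bar A_n\,\mathbb E\sum_{\lambda\in\Lambda_j}\min(\ell_\lambda^{\,q-p},K)\,\mu_n(3\lambda).$$

Pass to the weak limit, and then let $K\to\infty$. With the convention $\infty\cdot0=0$,

$$\mathbb E\sum_{\lambda\in\Lambda_j}\ell_\lambda^{\,q-p}\mu(3\lambda)\le\frac{3^d}{r}\,2^{j\eta(p)}R(q,j).$$

Let $h''>h_-$, and choose $q<p$ with $\xi_p(q)>\eta(p)+(q-p)h''$. For large $j$ the last bound is at most $2^{j(p-q)h''}$, so

$$\mathbb E\,\mu\Big\{\omega:\min_{\lambda\sim\omega_j}\ell_\lambda<2^{-j(h''+\varepsilon)}\Big\}\le2^{-j(p-q)\varepsilon}.$$

This is again summable. Almost surely, for $\mu$-almost every $\omega$,

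$$\limsup_j\ \max_{\lambda\sim\omega_j}\frac{\log_2\ell_\lambda}{-j}\le h_-.\tag{21}$$

*Conclusion.* Work on the event $\mu\neq0$. For $h'<h_+$, apply Lemma 1(ii) to the cubes with $\ell_\lambda\ge2^{-jh'}$, using (17) and (20). This gives, for $\mu$-almost every $\omega$,

$$\liminf_j\ \min_{\lambda\sim\omega_j}\frac{\log_2\ell_\lambda}{-j}\ge h_+.\tag{22}$$

Comparing (21) and (22) shows $h_+\le h_-$, so both are finite.

By (21), $h_p(x(\omega))\le h_-$ almost everywhere. The lower bound in (12) then follows from (20) and Lemma 1(i). A point with $h_p(x)\le h_-$ lies, for infinitely many $j$, in a cube with $\ell_\lambda\ge2^{-j(h_-+\varepsilon)}$. Covering by these cubes and using (17) gives the upper bound. If $h_-=h_+$, then (20)–(22) are exactly (6). ∎

### C. Proof of Theorem 2

*The slopes agree.* Let $Y=X_s$, $t=s'-s$ and $\bar j_n=n$. Write $\eta_Y(q)=\eta(q)-sq$, so that $\eta_Y(p)>0>\eta_Y(p)-tp$. In this step $\Delta_n$, $R$ and $\xi_p$ refer to $Y$, and $m=n-j$. Assumption 2 gives $\Delta_n(p,j)\ge c\,2^{-n\eta_Y(p)}$ for large $n$.

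For $q<p$, the bracket in (8) is at most $2^{-m\eta_Y(p)}$, because $\gamma\ge1$ and $r<1$. Assumption 3 therefore gives

$$\Delta_n(q,j)\le C\,2^{\varepsilon j}\,2^{-j\eta_Y(q)}\,2^{-m\eta_Y(p)}.$$

For $q>p$, we have $z^r-y^r\ge(z-y)^r$. So the left-hand side of (8) for $X_{s'}=Y_t$ is at least $2^{tqn}\Delta_n(q,j)$. The corresponding bracket is at most $C2^{-mr(\eta_Y(p)-tp)}$. Assumption 4 therefore gives

$$\Delta_n(q,j)\le C\,2^{\varepsilon j}\,2^{-j\eta_Y(q)}\,2^{-mr\eta_Y(p)}.$$

In both cases $R(q,j)\le C2^{\varepsilon j}2^{-j\eta_Y(q)}$. Thus $\xi_p\ge\eta_Y$ near $p$, and $h_-\le h-s\le h_+$. By Theorem 1, these are equalities, and $Y$ satisfies the strong formalism at $h-s$ with the measure $\mu$, on the event $\mu\ne0$. The dimension in (6) is $d+p(h-s)-\eta_Y(p)=F(h)$.

*Upper bound for $h_u$.* Fix $\delta>0$ and put $\varepsilon=\delta\eta_Y(p)/(2p)$. Split the $p$-th power of each leader of $Y$ into a shallow part, from scales up to $(1+\delta)j$, and a deep part. By (16), the number of cubes whose deep part exceeds $\frac12 2^{-jp(h-s+\varepsilon)}$ is at most

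$$2^{j(F(h)-\delta\eta_Y(p)/2+o(1))}.$$

Let $\lambda=\lambda_j(x(\omega))$. By Lemma 1(ii) and (6), for $\mu$-almost every $\omega$ and all large $j$, the shallow part at $\lambda$ is at least $\frac12 2^{-jp(h-s+\varepsilon)}$.

The shallow part is also at most $6^d(\delta j+1)$ times the largest $p$-th power of a coefficient that it involves. Returning to $X$, some coefficient in $3\lambda$, with scale in $[j,(1+\delta)j]$, has modulus at least $2^{-j(h+O(\delta))}$. Its weight in $\ell^{(u)}_\lambda$ is at least $2^{-d\delta j/u}$. Letting $\delta\to0$ gives $h_u(x(\omega))\le h$.

*Lower bound for $h_u$.* Since $\zeta_u(p)=\eta(p)$, both (5) and (17) hold for the $u$-leaders of $X$. Lemma 1(ii) gives $h_u(x(\omega))\ge h$ almost everywhere. Lemma 1(i) then gives $D^{(u)}(h)\ge F(h)$, and (5) concludes. ∎

### D. Proof of Theorem 3

Tildes refer to the reweighted signal. Clearly $\tilde\eta=\eta$. Splitting the leaders at scale $Kj$ and using (16), we get for every $K>1$

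$$\ell_\lambda^p\le\tilde\ell_\lambda^{\,p}\le2^{o(j)}\ell_\lambda^p+2^{j(d-K\eta(p)+o(1))}.$$

Hence reweighting preserves $h_p$ and property (6). With Theorem 1, this proves (c)$\Rightarrow$(a). Next, (b) gives $h_-\le h\le h_+$, so Theorem 1 proves (b)$\Rightarrow$(c).

Assume (a), and put $D=F(h)$. By Egorov's theorem, we may restrict and normalize $\nu$ to obtain a probability measure with the following property. There are $\varepsilon_j\to0$ such that, for large $j$ and every $\lambda\in\Lambda_j$ with $\nu(\lambda)>0$,

$$\nu(\lambda)\le2^{-j(D-\varepsilon_j)},\qquad\min_{\lambda^*\sim\lambda}\ell_{\lambda^*}\ge2^{-j(h+\varepsilon_j)}.\tag{23}$$

*Each charged cube has enough energy.* Fix $\lambda_0$ with $\nu(\lambda_0)>0$. Let $n$ be large, and let $j=2^{n-1}+1$ be the first scale of band $n$. At least $\nu(\lambda_0)2^{j(D-\varepsilon_j)}$ cubes of scale $j$ in $\lambda_0$ have positive mass. Each of them has an adjacent cube $\lambda^*$ with $3\lambda^*\subset\lambda_0$, obtained by moving one step away from the faces of $\lambda_0$ that it touches.

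Sum $2^{-dj}\ell_{\lambda^*}^p$ over these cubes. Each energy is counted at most $9^d$ times. So the energy in $\lambda_0$ at scales $\ge j$ is at least

$$2^{j(D-d-ph-o(1))}=2^{-j(\eta(p)+o(1))}.$$

By (16), the scales beyond band $n$ contribute at most $2^{-2j(\eta(p)-o(1))}$, which is negligible. Using (16) once more,

$$A_n(\lambda_0)\ge2^{-o(j)}A_n(\mathbb T^d).\tag{24}$$

*The reweighting.* Choose $k_n\to\infty$, with $k_n\le n$, so slowly that (24) is uniform over the cubes $\lambda_0\in\Lambda_{k_n}$ of positive mass. For large $n$, and $\lambda'$ in band $n$ contained in such a cube, set

$$g_{\lambda'}^p=1+n\,\nu(\lambda_0)\,\frac{A_n(\mathbb T^d)}{A_n(\lambda_0)}.$$

Set $g_{\lambda'}=1$ otherwise. By (24), this is a reweighting. For every cube $\lambda$ of scale at most $k_n$,

$$\tilde A_n(\lambda)=A_n(\lambda)+nA_n(\mathbb T^d)\,\nu(\lambda).$$

Hence $\tilde\mu_n(\lambda)\to\nu(\lambda)$, and Lemma 2 applies.

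By (23) and $\tilde\ell\ge\ell$, the first sum in (18) is at most $C2^{j(p-q)(h+\varepsilon_j)}$. The second is at most $C2^{-j(r-1)(D-\varepsilon_j)}$. In both cases $\tilde\xi_p(q)\ge\eta(p)+(q-p)h$. This tangent line lies above the concave function $\eta$, which proves (b). ∎

### E. Proof of Proposition 1

Identify $\Lambda_j$ with the binary words of length $j$. For $\mathcal A\subset\mathbb N$, a word is an *$\mathcal A$-word* if its digits vanish at all positions outside $\mathcal A$. Let $K_{\mathcal A}$ be the corresponding compact set, and $\nu_{\mathcal A}$ the measure under which the free digits are independent and uniform. If $\mathcal A$ has density $D$, there are $2^{j(D+o(1))}$ such words of length $j$, and $\dim_HK_{\mathcal A}=D$. In both constructions $|e_\lambda|\le2^{-jh}$, so $\ell_\lambda\le C2^{-jh}$.

*Part (i).* Take $\mathcal A'\subset\mathcal A''\subset\mathcal A$ with densities $D'$, $D''$, $D$. Define the coefficients at scale $j$ as follows:

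- $e_\lambda=2^{-jh}$ on the $\mathcal A$-words whose first $\lfloor\sqrt j\rfloor$ digits form an $\mathcal A'$-word;
- $e_\lambda=2^{-jh-j^{2/3}}$ on the remaining $\mathcal A''$-words;
- $e_\lambda=0$ elsewhere.

Then $\eta(q)=1+qh-D$. The second family carries at most a fraction $2^{\sqrt j-pj^{2/3}}$ of the energy, so $\mu_n\to\nu_{\mathcal A'}$. Cubes adjacent to an $\mathcal A'$-word have $\ell_\lambda\ge2^{-jh}$. Lemma 2 now gives $\xi_p=\eta$ on $(0,p]$, so $h_-=h$, and it gives $F(h_+)=D'$.

On $K_{\mathcal A''}$, the leaders are at least $2^{-jh-j^{2/3}}$, so $h_p=h$ there. Nonzero coefficients of scale $j$ lie within $2^{-\lfloor\sqrt j\rfloor}$ of $K_{\mathcal A''}$. At any other point, the leaders therefore eventually vanish.

*Part (ii).* Let $\mathcal A=3\mathbb N$. For $j\ge16$, put $k=\lfloor\sqrt j\rfloor$. Set $e_\lambda=2^{-jh}$ on the words obtained from $\mathcal A$-words by changing digit $3k+1$ to $1$, and $e_\lambda=0$ elsewhere. Then $\eta(q)=2/3+qh$ and $\mu_n\to\nu_{\mathcal A}$. Lemma 2 gives $\xi_p=\eta$ on $[p,\infty)$.

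Modulo $1$, we have $2^{3k}x\in[0,1/7]$ for $x\in K_{\mathcal A}$, while $2^{3k}y\in[1/2,3/4]$ on cubes with nonzero coefficient. These cubes are thus at distance between $2^{-3k-2}$ and $2^{-3k}$ from $K_{\mathcal A}$. Outside $K_{\mathcal A}$, the leaders eventually vanish. For $x\in K_{\mathcal A}$, nonzero coefficients in $3\lambda_j(x)$ have scale at least $(j-3)^2/9$. In both cases $h_p(x)=\infty$. ∎

### F. Proof of Proposition 2

By (13), $S_e(p,j)=2^{-j\eta(p)}\,\mathbb EZ_0$, which gives Assumption 2. The hypotheses are unchanged when $X$ is replaced by $X_s$. It is therefore enough to prove (8) for $q<p$ when $\eta(p)>0$, and for $q>p$ when $\eta(p)<0$. Take $\bar j_n=n=j+m$.

In the first case, concavity and $\breve\ell^{\,p}_{\lambda,n-1}\ge2^{dj}a_{\lambda^*}$ for $\lambda^*\sim\lambda$ give

$$\breve\ell^{\,q}_{\lambda,n}-\breve\ell^{\,q}_{\lambda,n-1}\le\sum_{\lambda^*\sim\lambda}(2^{dj}a_{\lambda^*})^{r-1}\,2^{dj}A_n(\lambda^*).$$

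By (13), each term has expectation $2^{-j\eta(q)}2^{-m\eta(p)}\,\mathbb E[Z_0^{r-1}Z_m]$. For $r$ close to $1$, the last factor is bounded in $m$ by Hölder's inequality. Since $\gamma$ is bounded, the bracket in (8) is at least $c\,2^{-m\eta(p)}$. This proves (8).

In the second case, the contribution of each adjacent cube to $\breve\ell^{\,p}_{\lambda,n}$ has the law of $W_j^p\sum_{l\le m}2^{-l\eta(p)}Z_l$. For $r>1$ close to $1$, Minkowski's inequality gives

$$\breve S(q,j,n)\le C\,2^{-j\eta(q)}\gamma(m)^r.$$

Since $\gamma(m-1)\le2^{\eta(p)}\gamma(m)$, the bracket in (8) is at least $c\,\gamma(m)^r$. This proves (8). ∎

### G. Proof of Theorem 4

We use three standard properties of $M$ [21], [22].

1. For every ball $B$ and every real $b<d/(2\kappa)$, $\mathbb EM(B)^b<\infty$.
2. On $B(0,T/2)$, $M(2^{-j}\cdot)$ has the law of $2^{-dj}e^{\Omega_j}M$. Here $\Omega_j$ is an independent Gaussian variable with mean $-2\kappa j\log2$ and variance $4\kappa j\log2$.
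3. For each $\delta>0$, one can write $M=e^{G}M'$. Here $G$ is a continuous stationary Gaussian field independent of $M'$, and the restrictions of $M'$ to sets at distance greater than $\delta$ are independent.

Property 3 is obtained by splitting at $t=\sqrt\delta$ the identity

$$\log_+\frac T{|x|}=2\int_0^{\sqrt T}\big(t-\sqrt{|x|}\big)_+\frac{dt}{t^2}+2\big(1-\sqrt{|x|/T}\big)_+,$$

whose kernels are positive definite for $d\le2$.

Stationarity and Property 2 give (13), with $W_j=2^{-jH}e^{\Omega_j/2}$. Since $q_*<d/\kappa$, Property 1 gives the stated formula for $\eta$. Write $Z^{(v)}_m$ for $Z_m$ with $p$ replaced by $v$.

**Lemma 3.** *If $0<v<q<q_*$, then $\sup_m\mathbb E\,(Z_m^{(v)})^{q/v}<\infty$.*

The argument is a recursion of Kahane–Peyrière type [20]. Related partition functions are studied in [24].

*Proof.* Here $r=q/v$. Let $\sigma^{(i)}_{\lambda'}$ be the conditional standard deviation of $e^{(i)}_{\lambda'}$ given $M$, and let

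$$V_m=2^{m(\eta(v)-d)}\sum_{\lambda'\in\Lambda_m}\sum_i(\sigma^{(i)}_{\lambda'})^v.$$

Conditional Minkowski's inequality gives $\mathbb E(Z_m^{(v)})^r\le C\,\mathbb EV_m^r$. Each $x_m=\mathbb EV_m^r$ is finite by Property 1, and $\mathbb EV_m$ does not depend on $m$.

For $k<m$, write $V_m=\sum_{\lambda\in\Lambda_k}V(\lambda)$, grouping the terms by their ancestor at scale $k$. Each $V(\lambda)$ has the law of $2^{k(\eta(v)-d)}W_k^vV_{m-k}$. Hence

$$\sum_{\lambda\in\Lambda_k}\mathbb EV(\lambda)^r=2^{-k\theta}x_{m-k},\qquad\theta=\eta(q)-d-r(\eta(v)-d).$$

We have $\theta>0$, because $(\eta(q)-d)/q$ increases on $(0,q_*)$.

Call $\lambda^*\in\Lambda_k$ *far* from $\lambda$ if the supports attached to the subcubes of $\lambda$ and of $\lambda^*$ are more than $2^{-k}$ apart, and *near* otherwise. The number of near cubes is bounded independently of $k$. With the corresponding partial sums,

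$$V_m^r=\sum_\lambda V(\lambda)V_m^{r-1}\le C\sum_\lambda V(\lambda)\big[V_{\rm near}(\lambda)^{r-1}+V_{\rm far}(\lambda)^{r-1}\big].$$

The near terms have total expectation at most $C2^{-k\theta}x_{m-k}$, with $C$ independent of $k$.

For the far terms, use Property 3 with $\delta=2^{-k}$, and let primes refer to $M'$. The variable $U=\exp\sup_{B(0,T/2)}|G|$ has moments of all orders and is independent of $M'$. Every partial sum satisfies $U^{-v/2}V'\le V\le U^{v/2}V'$. Moreover $V'(\lambda)$ and $V'_{\rm far}(\lambda)$ are independent. The far terms thus have total expectation at most

$$C_k\,\mathbb EV'_m\ \mathbb E(V_m')^{r-1}\le C_k'\,\mathbb EV_m\ \mathbb EV_m^{r-1}\le C_k''\,x_m^{1-1/r}.$$

Choose $k$ so that $C2^{-k\theta}\le1/4$. Young's inequality then gives $x_m\le x_{m-k}/2+C'''_k$, so $(x_m)$ is bounded. ∎

*Assumptions of Theorem 2.* Let $p=(c_1-h)/\kappa\in(0,q_*)$, so that $h=\eta'(p)$. Regard the array indexed by the subcubes of $[0,1)^d$ as a signal on $\mathbb T^d$. We have $Z_0\ge|e^{(1)}_{0,0}|^p$. This coefficient is conditionally Gaussian, with variance at least $cM(B)$ for some ball $B$. So $Z_0$ has a finite negative moment. By Lemma 3 and Proposition 2, Assumptions 1–4 hold.

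It remains to check $\zeta_u(p)=\eta(p)$. The inequality $\le$ always holds. Let $\ell_0$ be the $u$-leader of the unit cube, computed without its neighbors. By (13), it suffices to prove $\mathbb E\ell_0^q<\infty$ for some $q>p$.

- If $u<q_*$, then $\ell_0^u=\sum_m2^{-m\eta(u)}Z_m^{(u)}$. Take $q\in(\max(p,u),q_*)$, and apply Minkowski's inequality and Lemma 3.
- If $u\ge q_*$, note that $(\eta(q)-d)/q\to h_{\min}$ as $q\uparrow q_*$. Take $q\in(p,q_*)$ with $\eta(q)-d+dq/u>0$. Since $q\le u$, we get $\mathbb E\ell_0^q\le C\sum_m2^{-m(\eta(q)-d+dq/u)}<\infty$.

*Conclusion.* By Theorem 2, with positive probability the set where $h_u=h$ has dimension

$$F(h)=d-\frac{\kappa p^2}{2}=d-\frac{(h-c_1)^2}{2\kappa}.$$

The measure used in that proof satisfies $\mathbb E\mu(\lambda)=2^{-dj}$. It therefore gives no mass to branches ending on the boundary of the unit cube. So the dimension is carried by interior points, whose exponents are unaffected by periodization.

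Unit cubes that are far enough apart carry independent, identically distributed arrays. Almost surely, one of them realizes the lower bound. Finally, the moment bound on $\ell_0$ gives (17) for the non-periodized $u$-leaders in every unit cube, and hence the matching upper bound on $\mathbb R^d$. ∎
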